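# A Short Proof of Asymptotic Normality for the Local Rank Estimator in Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

Local ranks give estimates of varying coefficient functions that resist outlying responses and lose little efficiency under normal errors. Wang, Kai, and Li (2009) derived the basic limit theorem from a uniform quadratic approximation of the objective function. This article gives a shorter, self-contained proof from one derivative, one variance bound, and the subgradient inequality at finitely many points. We work under the original conditions, with their tacit continuity, kernel, and Lindeberg requirements written out. Two conditions are relaxed: the error density need only be square integrable, and the bandwidth need only satisfy $h\to0$ and $nh\to\infty$. Asymptotic normality holds for all such bandwidths. The asymptotic representation holds in its original form when $nh^5=O(1)$, and in general after a nonrandom correction of order $o(h^2)$. Examples show that neither the Lindeberg condition nor the correction can be left out.

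KEY WORDS: Asymptotic representation; Local rank; Subgradient; $U$-statistic; Varying coefficient model.

## 1. INTRODUCTION

In the varying coefficient model (Hastie and Tibshirani 1993), the effect of each regressor is a smooth function of a further covariate. Estimation is usually by local least squares or local likelihood; Fan and Zhang (2008) review these methods. Wang, Kai, and Li (2009), hereafter WKL, instead localized the Wilcoxon dispersion of Jaeckel (1972). Their main result, Theorem 3.2, gives an asymptotic representation and a normal limit for the resulting estimator. It underlies their efficiency comparisons and their bandwidth rule.

The objective function is a nonsmooth $U$-statistic whose kernel changes with the sample size. WKL linearize its gradient, pass to a uniform quadratic approximation by convexity and a diagonal subsequence argument, and then compare minimizers. They invoke the projection lemma of Powell, Stock, and Stoker (1989) three times: for the slope, the noise, and the bias.

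We know of no other proof of this theorem. The shortest general method known to us is that of Pollard (1991) and Hjort and Pollard (1993). It combines a convexity lemma, which turns pointwise into uniform convergence, with a lemma on the nearness of minimizers; see also Niemiro (1992). Bose (1998) and Brunel (2025) treated convex $U$-statistics with a fixed kernel. Closest to the present setting, Cattaneo, Jansson, and Nagasawa (2025) applied the method to pairwise difference estimators with a bandwidth, centering at the population minimizer for that bandwidth. In panel quantile regression, Chiang et al. (2026) began with a pointwise expansion of the score, but then returned to the objective function and the convexity lemma.

Our proof stays with the score. At every parameter value, the score has a nonnegative inner product with the direction to the estimator, and finitely many of these inequalities locate the estimator. The quadratic approximation, the convexity lemma, and the comparison of minimizers are therefore all unnecessary. A single variance bound linearizes the random part of the score and projects it at the same time, while the bias comes from the zero of the expected score. The deepest results used are the contraction principle and the Lindeberg central limit theorem.

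The individual devices are not new. Linearization of rank scores goes back to Jurečková (1971), and the variance count is that of Hoeffding (1948). The centering is the one used by Cattaneo, Jansson, and Nagasawa (2025). The last step is a finite version of the variational inequality argument of Minty (1962). Its test point is chosen as in Hjort and Pollard (1993) and discretized in the manner of Le Cam (see van der Vaart 1998, sec. 5.7). Brown (1985) and Ritov (1987) used monotonicity for the related purpose of making pointwise linearizations uniform. Our contribution is to combine these devices into a short proof for the local rank estimator.

The printed statement of WKL needs two repairs. First, their proof attributes a Lindeberg condition to dominated convergence, but their assumptions do not imply it. We assume the condition and show that their conclusions imply it, so that no design for which their theorem is true is excluded. Second, their representation can fail for oversmoothing bandwidths. We give a corrected form for all bandwidths, together with a necessary and sufficient condition for the original form.

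Section 2 introduces the estimator and its score. Section 3 states the theorem and the two lemmas behind it. Section 4 shows that the repairs are needed. The conditions and the proofs are collected in the Appendix.

## 2. LOCAL RANK ESTIMATION PROCEDURE

The observations $(U_i,\mathbf X_i,Y_i)$, $i=1,\dots,n$, follow the model
$$
Y=a_0(U)+\mathbf X^\top\mathbf a(U)+\epsilon,
$$
where $U$ is real with density $f$, $\mathbf X\in\mathbb R^p$, and $\epsilon$ has density $g$ and distribution function $G$. Fix a point $u_0$, a kernel $K$, and a bandwidth $h$, and put $K_h(t)=K(t/h)/h$. For $\boldsymbol\beta_1,\boldsymbol\beta_2\in\mathbb R^p$ and $\alpha\in\mathbb R$, let
$$
e_i=Y_i-\alpha(U_i-u_0)-\mathbf X_i^\top\{\boldsymbol\beta_1+\boldsymbol\beta_2(U_i-u_0)\}.
$$
The local rank estimator $(\hat{\mathbf a}(u_0),\hat{\mathbf a}'(u_0),\hat a_0'(u_0))$ is any measurable choice of $(\boldsymbol\beta_1,\boldsymbol\beta_2,\alpha)$ minimizing
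$$
\sum_{i<j}|e_i-e_j|\,K_h(U_i-u_0)K_h(U_j-u_0).\tag{1}
$$
The minimum is attained because (1) is nonnegative, convex, and piecewise linear.

It helps to normalize the weights and center the regressors. With $T_i=(U_i-u_0)/h$ and $f_n=EK_h(U-u_0)$, define
$$
w_i=K_h(U_i-u_0)/f_n,\qquad
\mathbf Z_i=(\mathbf X_i^\top,T_i\mathbf X_i^\top,T_i)^\top,\qquad
\mathbf W_i=\mathbf Z_i-E(w_1\mathbf Z_1).
$$
Then
$$
Ew_i=1,\qquad E(w_i\mathbf W_i)=\mathbf 0.\tag{2}
$$
Let $\boldsymbol\theta\in\mathbb R^{2p+1}$ have the three blocks
$$
\boldsymbol\beta_1-\mathbf a(u_0),\qquad h\{\boldsymbol\beta_2-\mathbf a'(u_0)\},\qquad h\{\alpha-a_0'(u_0)\},
$$
and let $\hat{\boldsymbol\theta}$ be its value at the estimator. Denote the Taylor remainder by
$$
\Delta_i=a_0(U_i)-a_0(u_0)-hT_ia_0'(u_0)+\mathbf X_i^\top\{\mathbf a(U_i)-\mathbf a(u_0)-hT_i\mathbf a'(u_0)\}.
$$
With $\mathbf D_{ij}=\mathbf W_i-\mathbf W_j$, we have
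$$
e_i-e_j=\epsilon_i-\epsilon_j+d_{ij}(\boldsymbol\theta),\qquad
d_{ij}(\boldsymbol\theta)=\Delta_i-\Delta_j-\boldsymbol\theta^\top\mathbf D_{ij}.
$$

The score is
$$
\Psi_n(\boldsymbol\theta)=\frac1{n(n-1)}\sum_{i<j}w_iw_j\mathbf D_{ij}\operatorname{sgn}\{\epsilon_i-\epsilon_j+d_{ij}(\boldsymbol\theta)\}.
$$
Apply $|y|-|x|\ge(y-x)\operatorname{sgn}x$ to each term of (1), with $x$ and $y$ the values of $e_i-e_j$ at $\boldsymbol\theta$ and $\hat{\boldsymbol\theta}$. Since $\hat{\boldsymbol\theta}$ is a minimizer,
$$
\Psi_n(\boldsymbol\theta)^\top(\hat{\boldsymbol\theta}-\boldsymbol\theta)\ge0\quad\text{for every }\boldsymbol\theta.\tag{3}
$$
This is the only property of the estimator that we use.

## 3. THEORETICAL PROPERTIES

### 3.1 Mean and Variance of the Score

Write $\gamma_n=(nh)^{-1/2}$, $\rho_n=\gamma_n+h^2$, and $\Sigma=E(\mathbf X\mathbf X^\top\mid U=u_0)$. Let $\mu_2=\int t^2K(t)\,dt$, $\nu_k=\int t^kK^2(t)\,dt$, and $\tau=\int g^2(t)\,dt$. Set
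$$
\Gamma=\operatorname{diag}(\Sigma,\mu_2\Sigma,\mu_2),\qquad
\mathbf A=2\tau\Gamma,\qquad
\mathbf b=\left(\tfrac12\mu_2\mathbf a''(u_0)^\top,\mathbf 0^\top,0\right)^\top.
$$
The first lemma describes the nonrandom function $\psi_n(\boldsymbol\theta)=E\Psi_n(\boldsymbol\theta)$.

**Lemma 3.1.** Under Conditions (C1)–(C5) of the Appendix, for each $c>0$,
$$
\sup_{\|\boldsymbol\theta\|\le c\rho_n}\|\nabla\psi_n(\boldsymbol\theta)+\mathbf A\|\to0.
$$
Moreover, for large $n$, $\psi_n$ has a zero $\boldsymbol\theta_n=h^2\mathbf b+o(h^2)$.

The second lemma says that the random part of the score is close to one average of independent terms, whichever nearby point is chosen. Let
$$
s(t)=2G(t)-1,\qquad \boldsymbol\xi_i=w_i\mathbf W_is(\epsilon_i),\qquad \bar{\boldsymbol\xi}=n^{-1}\sum_{i=1}^n\boldsymbol\xi_i.
$$

**Lemma 3.2.** Under (C1)–(C5), for every nonrandom sequence $\boldsymbol\theta=O(\rho_n)$,
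$$
E\|\Psi_n(\boldsymbol\theta)-\psi_n(\boldsymbol\theta)-\bar{\boldsymbol\xi}\|^2=o(\gamma_n^2).
$$

### 3.2 Large Sample Distribution

WKL express their representation through the statistic
$$
\mathbf S_{n11}=\frac{2\gamma_n}{n(n-1)}\sum_{i\ne j}\left\{I(\epsilon_i+\Delta_i\le\epsilon_j+\Delta_j)-\tfrac12\right\}(\mathbf X_i-\mathbf X_j)K_h(U_i-u_0)K_h(U_j-u_0).
$$

**Theorem 3.3.** Assume (C1)–(C5), which include $h\to0$, $nh\to\infty$, and a Lindeberg condition on $\mathbf X$. Then
$$
\hat{\boldsymbol\theta}=\boldsymbol\theta_n+\mathbf A^{-1}\bar{\boldsymbol\xi}+o_P(\gamma_n).\tag{4}
$$
Consequently, with a nonrandom $o(h^2)$ term,
$$
\sqrt{nh}\left\{\hat{\mathbf a}(u_0)-\mathbf a(u_0)-\frac{\mu_2}2\mathbf a''(u_0)h^2+o(h^2)\right\}
\to N\left(\mathbf 0,\frac{\nu_0}{12\tau^2f(u_0)}\Sigma^{-1}\right)\tag{5}
$$
in distribution. There is also a nonrandom sequence $\mathbf c_n=o(h^2)$ such that
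$$
\sqrt{nh}\{\hat{\mathbf a}(u_0)-\mathbf a(u_0)-\mathbf c_n\}
=-\gamma_n^{-2}\{4\tau f^2(u_0)\Sigma\}^{-1}\mathbf S_{n11}+o_P(1).\tag{6}
$$
The term $\mathbf c_n$ can be deleted from (6) if and only if $\sqrt{nh}\,\mathbf c_n\to\mathbf 0$. In particular, it can be deleted when $nh^5=O(1)$.

*Remark.* Formula (5) is equation (10) of WKL, and (6) without $\mathbf c_n$ is their equation (9). The range $nh^5=O(1)$ contains the optimal order $n^{-1/5}$ and all smaller bandwidths allowed by (C4). Expansion (4) covers the derivative estimators as well.

## 4. EXAMPLES

Both examples have $p=1$, $u_0=0$, standard normal errors, and the Epanechnikov kernel. They satisfy every condition printed by WKL, as well as (C1)–(C4) below.

*Example 1 (The Lindeberg condition is needed).* Let the coefficient functions vanish, let $U$ be uniform on $[-1,1]$, and take $h=n^{-1/5}$. Given $U=u\neq0$, let $X$ equal $\pm|u|^{-3}$ with probability $u^6/2$ each, and $0$ otherwise. Given $U=0$, let $X$ be a random sign. Then $E(X\mid U=u)=0$ and $E(X^2\mid U=u)=1$ for all $u$.

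The probability that some $w_iX_i$ is nonzero is $O(nh^7)\to0$. Hence $\mathbf S_{n11}=0$ with probability tending to one, and (5) and (6) cannot both hold.

In fact, the conclusions of WKL force (C5).

**Proposition 4.1.** Fix a kernel as in (C4) and a law of $(U,\mathbf X,\epsilon)$ satisfying (C1) and (C3), and let the coefficient functions vanish. Suppose that (5), and (6) without $\mathbf c_n$, hold whenever $nh^2\to\infty$ and $nh^5=O(1)$. Then (C5) holds for every bandwidth sequence allowed by WKL, that is, whenever $h\to0$ and $nh^2\to\infty$.

*Example 2 (The correction is needed).* Take $h=n^{-\zeta}$ with $0<\zeta<1/5$, and choose $r\in(0,1]$ with $\zeta(5+2r)<1$. Let $f(u)$ be proportional to $1+|u|^r$ on $[-1,1]$. Let $X$ be a random sign independent of $U$, so that (C5) holds, and take $a_0(u)=0$ and $a_1(u)=u^2$. The Appendix shows that $|\mathbf c_n|$ has exact order $h^{2+r}$. Thus $\sqrt{nh}\,|\mathbf c_n|\to\infty$, and the uncorrected representation fails.

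## APPENDIX: PROOFS

**Regularity Conditions.**

- **(C1)** The observations are iid, $\epsilon$ is independent of $(U,\mathbf X)$, and $\tau<\infty$. The density $f$ is continuous and positive at $u_0$.
- **(C2)** The functions $a_0$ and $\mathbf a$ are twice continuously differentiable near $u_0$.
- **(C3)** The functions $E(\mathbf X\mid U=u)$ and $E(\mathbf X\mathbf X^\top\mid U=u)$ are continuous at $u_0$. At that point the first is zero and the second is positive definite.
- **(C4)** The kernel is a symmetric probability density with bounded support and $\nu_0<\infty$. The bandwidth satisfies $h\to0$ and $nh\to\infty$.
- **(C5)** For each $\eta>0$, $E\{K_h(U-u_0)\|\mathbf X\|^2I(\rho_n\|\mathbf X\|>\eta)\}\to0$.

WKL require $nh^2\to\infty$ and finite Fisher information. The latter implies $\tau\le\sup g\le\int|g'|\le(\int g'^2/g)^{1/2}<\infty$. They do not list the continuity and positivity of $f$, the continuity of the conditional mean, or the requirement that $K$ be a square integrable density. These are implicit in their limiting constants, their Lemma A.2, and their use of convexity.

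Condition (C5) holds whenever $\|\mathbf X\|^2$ is uniformly integrable under the conditional laws given $U=u$, for $u$ near $u_0$. It suffices that $\mathbf X$ be independent of $U$, or that a conditional moment of order greater than two be locally bounded.

Below, $n$ is large and $C$ denotes constants not depending on $n$. Put $V_i=1+\|\mathbf X_i\|$. On $\{w_i>0\}$, $T_i$ is bounded and Taylor's theorem gives, uniformly,
$$
\Delta_i=\tfrac12h^2T_i^2\{a_0''(u_0)+\mathbf X_i^\top\mathbf a''(u_0)\}+o(h^2)V_i.
$$
Condition on $U_1$ and substitute $U_1=u_0+ht$. The odd moments of $K$ and $K^2$ vanish, so $f_n\to f(u_0)$, $E(w_1\mathbf Z_1)\to\mathbf 0$, and
$$
E(w_1\mathbf W_1\mathbf W_1^\top)\to\Gamma,\qquad
h^{-2}E(w_1\mathbf W_1\Delta_1)\to\Gamma\mathbf b,\qquad
hE(w_1^2\mathbf W_1\mathbf W_1^\top)\to\frac{\Lambda}{f(u_0)},\tag{A.1}
$$
where $\Lambda=\operatorname{diag}(\nu_0\Sigma,\nu_2\Sigma,\nu_2)$. Where the weights involved are positive, we also have
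$$
\begin{gathered}
hw_1\le CK(T_1),\qquad \|\mathbf W_1\|\le CV_1,\qquad \|\mathbf D_{12}\|\le CV_1V_2,\\
|d_{12}(\boldsymbol\theta)|\le C(h^2+\|\boldsymbol\theta\|)(V_1+V_2).
\end{gathered}\tag{A.2}
$$
All remainders are controlled by the envelope $m_i=w_i\{1+K(T_i)\}V_i^2$.

**Lemma A.1.** Under (C1)–(C5), $Em_1=O(1)$ and, for each $\eta>0$,
$$
E\big[m_1I\{\rho_n(1+K(T_1))V_1>\eta\}\big]\to0.\tag{A.3}
$$
If $\omega\ge0$ is bounded and continuous with $\omega(0)=0$, then for each $c>0$,
$$
\sup_{\|\boldsymbol\theta\|\le c\rho_n}E\big[m_1m_2\,\omega\{d_{12}(\boldsymbol\theta)\}\big]\to0.\tag{A.4}
$$

*Proof.* Since $f(u)E(V_1^2\mid U_1=u)$ is bounded near $u_0$, we have $Em_1\le C\int(K+K^2)$. Likewise, the event $\{K(T_1)>M\}$ contributes at most $C\int_{K>M}(K+K^2)$ to (A.3), and this is small for large $M$. On the complementary event, for large $n$, the indicator vanishes unless $\|\mathbf X_1\|>\eta/\{2(1+M)\rho_n\}\ge1$. There $m_1\le4(1+M)w_1\|\mathbf X_1\|^2$, so (C5) gives (A.3).

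For (A.4), split according to whether $\rho_n\max(V_1,V_2)\le\eta$. By (A.2) and independence, the expectation is at most
$$
(Em_1)^2\sup_{|x|\le C\eta}\omega(x)+2(\sup\omega)(Em_1)\,E\{m_1I(\rho_nV_1>\eta)\}.
$$
Let $n\to\infty$ and then $\eta\to0$. ∎

### Proof of Lemma 3.1

The density of $\epsilon_1-\epsilon_2$ is $q(x)=\int g(t)g(t+x)\,dt$. It is even, is bounded by $q(0)=\tau$, and is continuous because translation is continuous in $L^2$. Put $J(x)=\int_0^xq(t)\,dt$. Then $E\operatorname{sgn}(\epsilon_1-\epsilon_2+x)=2J(x)$, so
$$
\psi_n(\boldsymbol\theta)=E[w_1w_2\mathbf D_{12}J\{d_{12}(\boldsymbol\theta)\}],\qquad
\nabla\psi_n(\boldsymbol\theta)=-E[w_1w_2\mathbf D_{12}\mathbf D_{12}^\top q\{d_{12}(\boldsymbol\theta)\}].\tag{A.5}
$$
The integrable bound $Cm_1m_2$ justifies the differentiation.

Apply (A.2) and (A.4), first with $\omega(x)=|q(x)-\tau|$ and then with $\omega(x)=|J(x)/x-\tau|$, $\omega(0)=0$. Expanding the products by (2) and using (A.1), we obtain
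$$
\begin{aligned}
\nabla\psi_n(\boldsymbol\theta)&=-2\tau E(w_1\mathbf W_1\mathbf W_1^\top)+o(1)=-\mathbf A+o(1),\\
\psi_n(\mathbf 0)&=2\tau E(w_1\mathbf W_1\Delta_1)+o(h^2)=h^2\mathbf A\mathbf b+o(h^2),
\end{aligned}\tag{A.6}
$$
the first line uniformly in $\|\boldsymbol\theta\|\le c\rho_n$.

On the ball $\|\boldsymbol\theta\|\le(\|\mathbf b\|+1)h^2$, the map $\boldsymbol\theta\mapsto\boldsymbol\theta+\mathbf A^{-1}\psi_n(\boldsymbol\theta)$ therefore has derivative $o(1)$ and equals $h^2\mathbf b+o(h^2)$, both uniformly. For large $n$ it is a contraction of the ball into itself. Its fixed point is the required $\boldsymbol\theta_n$. ∎

### Proof of Lemma 3.2

Write $d_{ij}=d_{ij}(\boldsymbol\theta)$. We have $\Psi_n(\boldsymbol\theta)-\bar{\boldsymbol\xi}=\{n(n-1)\}^{-1}\sum_{i<j}\mathbf r_{ij}$, with the symmetric kernel
$$
\mathbf r_{ij}=w_iw_j\mathbf D_{ij}\operatorname{sgn}(\epsilon_i-\epsilon_j+d_{ij})-\boldsymbol\xi_i-\boldsymbol\xi_j.
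$$
This statistic has mean $\psi_n(\boldsymbol\theta)$, because $E\boldsymbol\xi_i=\mathbf 0$. Let $E_1$ denote expectation given $(U_1,\mathbf X_1,\epsilon_1)$. Terms with disjoint indices are independent. There are $n(n-1)(n-2)$ ordered pairs of terms sharing exactly one index, and each has covariance matrix $\operatorname{Var}(E_1\mathbf r_{12})$. Hence
$$
E\|\Psi_n(\boldsymbol\theta)-\psi_n(\boldsymbol\theta)-\bar{\boldsymbol\xi}\|^2
\le n^{-2}E\|\mathbf r_{12}\|^2+n^{-1}E\|E_1\mathbf r_{12}\|^2.\tag{A.7}
$$
By (A.2), $E\|\mathbf r_{12}\|^2\le Ch^{-2}(Em_1)^2+Ch^{-1}Em_1$. The first term is thus $O(\gamma_n^4)=o(\gamma_n^2)$.

For the second term, integrate out $\epsilon_2$ and note that $E_1(w_2\mathbf D_{12})=\mathbf W_1$ by (2). This gives
$$
E_1\mathbf r_{12}=w_1E_1\big[w_2\mathbf D_{12}\{s(\epsilon_1+d_{12})-s(\epsilon_1)\}\big].\tag{A.8}
$$
As $s$ is bounded and uniformly continuous, (A.4) applies to $\omega(x)=\sup_t\{s(t+x)-s(t)\}^2$. The Cauchy–Schwarz inequality, with $Ew_2=1$, now yields
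$$
hE\|E_1\mathbf r_{12}\|^2\le hE\{w_1^2w_2\|\mathbf D_{12}\|^2\omega(d_{12})\}\le CE\{m_1m_2\omega(d_{12})\}\to0.
$$
So the second term in (A.7) is also $o(\gamma_n^2)$. ∎

### Proof of Theorem 3.3

*The linear term.* The vector $\gamma_n^{-1}\bar{\boldsymbol\xi}$ is the sum of the iid centered vectors $(h/n)^{1/2}\boldsymbol\xi_i$. By (A.2), their norms are at most $C\rho_nK(T_i)V_i$, and $h\|\boldsymbol\xi_i\|^2\le Cm_i$. Thus (A.3) implies Lindeberg's condition. Since $s(\epsilon)$ is uniform on $[-1,1]$, (A.1) gives
$$
\mathbf z_n:=\gamma_n^{-1}\mathbf A^{-1}\bar{\boldsymbol\xi}\to
N\left(\mathbf 0,\frac{\Gamma^{-1}\Lambda\Gamma^{-1}}{12\tau^2f(u_0)}\right)\tag{A.9}
$$
in distribution.

*Locating the estimator.* Lemmas 3.1 and 3.2 show that, for each fixed $\mathbf v$,
$$
\mathbf R_n(\mathbf v):=\gamma_n^{-1}\Psi_n(\boldsymbol\theta_n+\gamma_n\mathbf v)-\mathbf A(\mathbf z_n-\mathbf v)=o_P(1).
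$$
With $\hat{\mathbf v}=(\hat{\boldsymbol\theta}-\boldsymbol\theta_n)/\gamma_n$, inequality (3) reads
$$
\{\mathbf A(\mathbf z_n-\mathbf v)+\mathbf R_n(\mathbf v)\}^\top(\hat{\mathbf v}-\mathbf v)\ge0\quad\text{for every }\mathbf v.\tag{A.10}
$$
Let $\lambda>0$ be the smallest eigenvalue of $\mathbf A$, and $\|\mathbf A\|$ the largest. Fix $\delta,M>0$ and put $\eta=\lambda\delta/(3+3\|\mathbf A\|)<\delta$. Choose a finite $\eta$-net $\mathcal N$ of the ball $\|\mathbf v\|\le M+\delta$.

Suppose that $\|\mathbf z_n\|\le M$ and that $\|\mathbf R_n(\mathbf v)\|\le\eta$ for all $\mathbf v\in\mathcal N$. We claim that $\|\hat{\mathbf v}-\mathbf z_n\|\le2\delta$. If not, write $\hat{\mathbf v}=\mathbf z_n+(\delta+t)\mathbf x$ with $\|\mathbf x\|=1$ and $t>\delta$. The net contains a point $\mathbf v=\mathbf z_n+\delta\mathbf x+\mathbf y$ with $\|\mathbf y\|\le\eta$. At this point (A.10), divided by $t$, gives the contradiction
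$$
0\le\{-\delta\mathbf A\mathbf x-\mathbf A\mathbf y+\mathbf R_n(\mathbf v)\}^\top(\mathbf x-\mathbf y/t)
\le-\lambda\delta+\|\mathbf A\|\eta+2(\|\mathbf A\|+1)\eta=-\eta.
$$
Therefore
$$
P(\|\hat{\mathbf v}-\mathbf z_n\|>2\delta)\le P(\|\mathbf z_n\|>M)+\sum_{\mathbf v\in\mathcal N}P(\|\mathbf R_n(\mathbf v)\|>\eta).
$$
Letting $n\to\infty$ and then $M\to\infty$ proves (4). The first $p$ coordinates of (4) and (A.9), together with $\boldsymbol\theta_n=h^2\mathbf b+o(h^2)$, give (5).

*The representation.* Write $[\,\cdot\,]_1$ for the first $p$ coordinates, and let $\kappa_n=f_n/f(u_0)\to1$. Ties have probability zero, so $\mathbf S_{n11}=-2\gamma_nf_n^2[\Psi_n(\mathbf 0)]_1$ almost surely. By Lemma 3.2 at $\boldsymbol\theta=\mathbf 0$, the leading term on the right of (6) is
$$
\gamma_n^{-1}\kappa_n^2[\mathbf A^{-1}\Psi_n(\mathbf 0)]_1
=\gamma_n^{-1}\kappa_n^2[\mathbf A^{-1}\psi_n(\mathbf 0)]_1+[\mathbf z_n]_1+o_P(1).
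$$
Comparison with (4) proves (6), with
$$
\mathbf c_n=[\boldsymbol\theta_n-\kappa_n^2\mathbf A^{-1}\psi_n(\mathbf 0)]_1.\tag{A.11}
$$
Both terms inside the brackets equal $h^2\mathbf b+o(h^2)$, so $\mathbf c_n=o(h^2)$. Deleting $\mathbf c_n$ changes (6) by the nonrandom vector $\sqrt{nh}\,\mathbf c_n=o(\sqrt{nh^5})$, which gives the last two assertions. ∎

The remaining proofs concern only Section 4.

### Proof of Proposition 4.1

We use Feller's converse to the central limit theorem (Billingsley 1995, sec. 28). It states that if $Y_{n1},\dots,Y_{nn}$ are iid and centered, $nEY_{n1}^2\to\sigma^2>0$, and $\sum_iY_{ni}\to N(0,\sigma^2)$ in distribution, then $nE\{Y_{n1}^2I(|Y_{n1}|>\eta)\}\to0$ for each $\eta>0$.

First let $nh^2\to\infty$ and $nh^5=O(1)$. The coefficient functions vanish, so $d_{12}(\mathbf 0)=0$, and both $\psi_n$ and (A.8) vanish at $\boldsymbol\theta=\mathbf 0$. Thus (A.7) gives $\Psi_n(\mathbf 0)=\bar{\boldsymbol\xi}+O_P(\gamma_n^2)$ without (C5). The assumed conclusions, (A.1), and $E(w_1\mathbf X_1)\to\mathbf 0$ then show that Feller's converse applies, for each coordinate $l$, to
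$$
Y_{ni}=\gamma_nK(T_i)X_{il}s(\epsilon_i).
$$
Restrict the resulting expectation to $|s(\epsilon_1)|\ge1/2$ and $K(T_1)\ge\delta$. For all $\delta,\eta>0$, we get
$$
E\big[K_h(U_1-u_0)X_{1l}^2I\{K(T_1)\ge\delta,\ \gamma_n|X_{1l}|>\eta\}\big]\to0.
$$
The region $K(T_1)<\delta$ would contribute at most $C\delta$, because $K$ has bounded support. Also, $\|\mathbf X_1\|^2I(\|\mathbf X_1\|>x)\le p\sum_lX_{1l}^2I(|X_{1l}|>x/\sqrt p)$. Writing $\ell(h,x)=E\{K_h(U-u_0)\|\mathbf X\|^2I(\|\mathbf X\|>x)\}$, we conclude that
$$
\ell(h,\eta/\gamma_n)\to0\quad\text{for each }\eta>0.\tag{A.12}
$$

Any sequence $h_k\to0$ has a subsequence along which $n_k=\lceil h_k^{-5}\rceil$ increases strictly. Use bandwidth $h_k$ at sample size $n_k$, and $n^{-1/5}$ at all other sample sizes. Then $\gamma_n\sim h^2$, and (A.12) applies. It follows that $\ell(h,\eta/h^2)\to0$ as $h\to0$, for each $\eta>0$.

Finally, let $h\to0$ and $nh^2\to\infty$. Along indices with $h>n^{-1/5}$, we have $\rho_n\le2h^2$, and the preceding limit gives (C5). Along the other indices, $\rho_n\le2\gamma_n$, and we apply (A.12) to the bandwidth $\min(h,n^{-1/5})$. ∎

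### Verification of Example 2

For normal errors, $J(x)=\tau x+O(|x|^3)$. Since $X$ is bounded and $\boldsymbol\theta_n=O(h^2)$, (A.5) gives
$$
\mathbf 0=\psi_n(\boldsymbol\theta_n)=\psi_n(\mathbf 0)-2\tau E(w_1\mathbf W_1\mathbf W_1^\top)\boldsymbol\theta_n+O(h^6).
$$
By symmetry, the first row of $E(w_1\mathbf W_1\mathbf W_1^\top)$ is exactly $(1,0,0)$. Hence $[\mathbf A^{-1}\psi_n(\mathbf 0)]_1=[\boldsymbol\theta_n]_1+O(h^6)$. Moreover, $[\boldsymbol\theta_n]_1\sim\mu_2h^2$ and $\kappa_n=1+h^r\int|t|^rK(t)\,dt$. Substitution in (A.11) yields
$$
\mathbf c_n\sim-2\mu_2h^{2+r}\int|t|^rK(t)\,dt,
$$
as claimed. ∎

## REFERENCES

Billingsley, P. (1995), *Probability and Measure* (3rd ed.), New York: Wiley.

Bose, A. (1998), "Bahadur Representation of $M_m$ Estimates," *The Annals of Statistics*, 26, 771–777.

Brown, B. M. (1985), "Multiparameter Linearization Theorems," *Journal of the Royal Statistical Society, Ser. B*, 47, 323–331.

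Brunel, V.-E. (2025), "Asymptotics of Constrained $M$-Estimation Under Convexity," arXiv:2511.04612.

Cattaneo, M. D., Jansson, M., and Nagasawa, K. (2025), "Robust Inference for Convex Pairwise Difference Estimators," arXiv:2510.05991.

Chiang, H. D., Galvao, A. F., Wei, C.-M., and Wu, W. B. (2026), "Two-Way Fixed-Effects Panel Quantile Regression," arXiv:2611.35144.

Fan, J., and Zhang, W. (2008), "Statistical Methods With Varying Coefficient Models," *Statistics and Its Interface*, 1, 179–195.

Hastie, T. J., and Tibshirani, R. J. (1993), "Varying-Coefficient Models," *Journal of the Royal Statistical Society, Ser. B*, 55, 757–796.

Hjort, N. L., and Pollard, D. (1993), "Asymptotics for Minimisers of Convex Processes," preprint, arXiv:1107.3806.

Hoeffding, W. (1948), "A Class of Statistics With Asymptotically Normal Distribution," *The Annals of Mathematical Statistics*, 19, 293–325.

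Jaeckel, L. A. (1972), "Estimating Regression Coefficients by Minimizing the Dispersion of the Residuals," *The Annals of Mathematical Statistics*, 43, 1449–1458.

Jurečková, J. (1971), "Nonparametric Estimate of Regression Coefficients," *The Annals of Mathematical Statistics*, 42, 1328–1338.

Minty, G. J. (1962), "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal*, 29, 341–346.

Niemiro, W. (1992), "Asymptotics for $M$-Estimators Defined by Convex Minimization," *The Annals of Statistics*, 20, 1514–1533.

Pollard, D. (1991), "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7, 186–199.

Powell, J. L., Stock, J. H., and Stoker, T. M. (1989), "Semiparametric Estimation of Index Coefficients," *Econometrica*, 57, 1403–1430.

Ritov, Y. (1987), "Tightness of Monotone Random Fields," *Journal of the Royal Statistical Society, Ser. B*, 49, 331–333.

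van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Wang, L., Kai, B., and Li, R. (2009), "Local Rank Inference for Varying Coefficient Models," *Journal of the American Statistical Association*, 104, 1631–1645.
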